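# The Price of Coupling in Contrastive Data Selection: Θ(B + p/ε) Examples Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive self-supervised learning (SSL) is trained on very large unlabeled datasets. How many of these examples does it need? For a strictly convex supervised problem with $p$ parameters, $p+1$ weighted examples reproduce the full-data solution. That argument fails for contrastive learning, where each example is also a negative for the others. In this work, we determine the cost of this coupling up to constant factors. For the InfoNCE loss with expected batch size $B$, we prove that every dataset has a weighted subset of $O(B+p/\epsilon)$ examples such that the encoder trained on it has the same loss on the full data as on the subset, up to a factor $1\pm\epsilon$. This holds for any architecture, augmentation and temperature, provided training depends continuously on the weights. For convex problems the subset yields a $(1+\epsilon)$-optimal encoder, and we prove that its size cannot be improved. For arbitrary losses on batches of size $B$, the optimal size is $\Theta(pB^2/\epsilon)$. We also show that exact recovery can require every example, and that selection by per-example scores can require $\Omega(\sqrt n)$ of the $n$ examples when $O(B)$ suffice.

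## 1. Introduction

The cost of pretraining grows with the amount of data, so it is important to know how much data can be discarded. For supervised learning there is a classical answer. The loss is a sum over examples, hence linear in their weights. Carathéodory's theorem then shows that $p+1$ weighted examples have the same minimizer as the full data, in any strictly convex problem with $p$ parameters (Hanneke et al., 2025). The same linearity underlies gradient matching (Mirzasoleiman et al., 2020).

Joshi & Mirzasoleiman (2023) initiated the study of this question for contrastive SSL and identified its main obstacle. Since examples serve as negatives for one another, removing one changes the loss of all the rest. They argued that this makes selection inherently harder than in supervised learning, and showed empirically that 20–40% of several benchmarks can nevertheless be removed. Their analysis leaves two questions open. Does a small subset always exist? And does the coupling really force it to be larger?

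In this work, we answer both questions for weighted subsets. The table gives the worst-case number of examples needed to obtain a $(1+\epsilon)$-optimal solution of a convex problem with $p\ge2$ parameters and weight decay.

| Loss | Optimal subset size |
|---|---|
| Supervised (known) | at most $p+1$, even for $\epsilon=0$ |
| InfoNCE, expected batch size $B$ | $\Theta(B+p/\epsilon)$ |
| Arbitrary loss on batches of size $B$ | $\Theta(pB^2/\epsilon)$ |

The constants are absolute. The bounds do not involve the dataset size, the temperature, a Lipschitz constant or a condition number. The upper bounds also extend beyond convexity. For any network and any training procedure that is continuous in the weights, there is a subset of the stated size whose training loss transfers to the full data.

Coupling therefore has a cost, but for InfoNCE it is unexpectedly small. Although the loss ties together all examples in a batch, the batch size enters only additively. We also show that small subsets must in general be selected jointly, since ranking individual examples can require polynomially many of them.

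Our main tool is a sparsification lemma for multilinear polynomials. A contrastive loss is nonlinear in the weights, but its Hessian has zero diagonal, because no example is its own negative. This forces the existence of many directions in which the weights can move at almost no cost.

Our results concern the existence and size of subsets. We do not give an efficient algorithm for finding them.

## 2. Related Work

**Data Selection for Contrastive Learning.** Joshi & Mirzasoleiman (2023) bound the error that a subset introduces in alignment and class centers, using augmentation distances and the Lipschitz constant of the encoder. Their downstream guarantee builds on Huang et al. (2021), assumes a divergence inequality for the trained encoder, and does not bound the subset size. Later work selects image–text data by preserving a cross-covariance (Joshi et al., 2024), analyzes the removal of difficult examples in a block model (Zhang et al., 2025), and finds empirically that joint selection of batches helps (Evans et al., 2024). For $r$ random examples, generalization bounds give additive errors of order $r^{-1/2}$, with constants that depend on the model or the augmentations (Lei et al., 2023; Zhai et al., 2024). We obtain relative error of order $p/r$.

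**Coresets and Pairwise Losses.** Hanneke et al. (2025) ask our question for additive losses, and Borsos et al. (2020) formulate selection for a given learner as a bilevel problem. Preserving the loss at all parameters at once can require nearly all the data, even for logistic regression (Munteanu et al., 2018). For pairwise losses one can subsample pairs (Clémençon et al., 2016), and Davy et al. (2026) show that this has lower variance than forming pairs from independently sampled examples. Our setting is more restrictive than selecting pairs. Each example gets one weight, and all selected examples interact.

**Discrepancy Theory.** Our proof follows the partial coloring method (Spencer, 1985; Lovett & Meka, 2015). Walking along eigenvectors of a regularized maximum is an idea from Levy et al. (2017) and Pesenti & Vladu (2023), who treat linear functions. The zero diagonal of a multilinear Hessian is used in pipage rounding (Calinescu et al., 2011), and Rocha Avila et al. (2026) study the discrepancy of coverage functions under a sparsity assumption. Our lower bounds exploit the $B^2/r$ gap between sampling with and without replacement, familiar from Diaconis & Freedman (1980).

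## 3. Problem Formulation

Let $V=\{1,\dots,n\}$ index the examples, and fix an integer $2\le B\le n$. Example $i$ has two views $a_i,b_i$ drawn from its augmentation distribution. All views are independent. A *weighted subset* is a vector in
$$\mathcal W=\Big\{w\in[0,1]^n:\ \sum_i w_i=B\Big\},$$
and its *size* is its number of nonzero entries. The full data is $u=(B/n,\dots,B/n)$. Parameters range over a compact convex set $\Theta\subset\mathbb R^p$. We consider two kinds of losses.

**InfoNCE.** A batch $T\sim w$ contains each example $i$ independently with probability $w_i$. The InfoNCE loss (van den Oord et al., 2018; Chen et al., 2020) is
$$L(w;\theta)=\frac1B\,\mathbb E\sum_{i\in T}\log\Big(1+\sum_{j\in T\setminus\{i\}}e^{\phi_\theta(a_i,b_j)-\phi_\theta(a_i,b_i)}\Big).\tag{1}$$
The usual critic is $\phi_\theta(a,b)=f_\theta(a)^\top f_\theta(b)/\tau$, for an encoder $f_\theta$ and temperature $\tau$. We assume only that $\phi$ is measurable, bounded and continuous in $\theta$. The bound on $\phi$ appears in none of our results. Eq. (1) defines a multilinear polynomial in $w\in[0,1]^n$, meaning one of degree at most one in each variable.

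**General Batch Losses.** A batch of exactly $B$ examples is drawn with probability proportional to $w^T=\prod_{i\in T}w_i$, and
$$L(w;\theta)=\frac{\sum_{|T|=B}w^T\,h_T(\theta)}{e_B(w)},\qquad e_B(w)=\sum_{|T|=B}w^T.\tag{2}$$
Here the $h_T\ge0$ are continuous and $\sum_Th_T(\theta)>0$. This covers fixed-size batches, batch normalization and Barlow Twins (Zbontar et al., 2021). For $B=2$ it covers the one-negative loss of Joshi & Mirzasoleiman (2023), with the negative taken from a different example.

A *learner* is a continuous map $\mathcal A:\mathcal W\to\Theta$. For instance, any fixed number of projected gradient steps on $L(w;\cdot)$ is a learner whenever $\nabla_\theta L$ is continuous.

Write $J(w;\theta)=L(w;\theta)+\lambda\|\theta\|^2$ with $\lambda\ge0$. We call the problem *convex* if $\lambda>0$ and $L(w;\cdot)$ is convex for every $w$. For (1), convexity holds whenever $\phi_\theta$ is affine in $\theta$, as for a linear encoder $W$ on fixed features with $\theta=W^\top W$. In a convex problem the minimizer $\theta_w$ of $J(w;\cdot)$ is unique, so $w\mapsto\theta_w$ is continuous by compactness.

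Our goal is to find the smallest weighted subset $w$ for which $\mathcal A(w)$ performs well on the full data. In the convex case we require
$$J(u;\theta_w)\le(1+\epsilon)\min_{\theta\in\Theta}J(u;\theta).\tag{3}$$

## 4. The Smallest Subsets for Contrastive SSL

There are two difficulties. The loss is nonlinear in the weights, and the encoder whose loss we must preserve itself depends on the subset. We handle the first by removing a constant fraction of the examples at a time. We handle the second by making this construction continuous in $\theta$ and taking a fixed point.

### 4.1. Subsets that Preserve Multilinear Functions

Suppose the current weights are $w$, and weight $i$ may move by at most $d_i$. Let $Q=\{x:|x_i-w_i|\le d_i\text{ for all }i\}$.

**Definition 4.1 (Coupling).** The coupling of a multilinear polynomial $G$ at $x$ is
$$I[G](x)=\sum_{i\ne j}d_id_j\,|\partial_i\partial_jG(x)|.$$

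A supervised loss has coupling zero. The next lemma shows that examples can be removed as long as the coupling is small compared with the number that remain.

**Lemma 4.2.** *Let $M\ge1$, $\ell=p+M+4$ and $s\ge64\ell$. Let $w,d\in\mathbb R^n$ and the multilinear polynomials $G_1,\dots,G_M$ depend continuously on $\theta\in\Theta$. Assume that for every $\theta$:*

1. *$0\le d\le w$ and $w+d\le1$ entrywise, $w$ has at most $s$ nonzero entries, and $d_i\ne w_i$ for at most $s/16$ indices.*
2. *If $x\in Q$ and $G_k(x)\le G_k(w)+1$ for all $k$, then $I[G_k](x)\le2^{-13}s/\ell$ for all $k$.*

*Then there is a continuous $w':\Theta\to[0,1]^n$ such that, for every $\theta$, $w'$ has at most $7s/8$ nonzero entries and $G_k(w')\le G_k(w)+1$ for all $k$.*

The proof is in Appendix A.

**Remark.** A typical row of the Hessian carries a $1/s$ share of the coupling. On these rows, all eigenvalues are $O(I/s)$ in absolute value. They also sum to zero, so the $\ell$ smallest are at most $O(\ell I/s^2)$. Removing a constant fraction of the examples takes steps of total squared length $O(s)$, and therefore costs $O(\ell I/s)$.

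### 4.2. Bounding the Coupling

From now on we take
$$d_i=\min\{w_i,\ (\tfrac12-w_i)_+\}.\tag{4}$$
Lemma 4.2 needs a bound on the coupling wherever the weights may move. We obtain one by also controlling an auxiliary polynomial $F^\sharp$ that dominates the coupling.

**Lemma 4.3.** *Let $F$ be the polynomial (1), with $\kappa=24$, or the numerator of (2), with $\kappa=12B^2$. Let $w\in[0,1]^n$ satisfy $F_0:=F(w)>0$, and let $0<\delta\le1/16$. There are multilinear polynomials $F^-,F^+,F^\sharp$, continuous in $(\theta,w)$, such that:*

*(a) $F^-\le F\le F^+$ on $[0,1]^n$, and $F^+(w)-F^-(w)\le26\delta F_0$.*

*(b) $F^\sharp(w)\le2F_0$.*

*(c) If $x\in Q$ and $F^\sharp(x)\le3F_0$, then $I[F^\pm](x)\le\kappa F_0$ and $I[F^\sharp](x)\le\kappa F_0/\delta$.*

*Proof for general batch losses.* Let $D=\sum_id_i\partial_i$, and put
$$F^\pm=F,\qquad F^\sharp=\sum_{j=0}^B(2B)^{-j}D^jF.$$
Since $d\le w$, differentiating each monomial gives $D^jF(w)\le B^jF_0$. This proves (b). All coefficients are nonnegative, so on $Q$ we have
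$$I[F]=D^2F\le D^2F^\sharp=I[F^\sharp]\le4B^2F^\sharp.$$
This proves (c), and (a) is trivial. ∎

*Proof for InfoNCE.* We use the identity $\log(1+y)=\int_0^\infty(1-e^{-ty})e^{-t}\,dt/t$. For $\omega=(i,a_i,b_i,t)$, let $c_i=0$ and
$$c_j=1-\mathbb E_{b_j}\exp\big(-t\,e^{\phi_\theta(a_i,b_j)-\phi_\theta(a_i,b_i)}\big)\in[0,1],\qquad j\ne i.$$
Since different examples are independent,
$$F(x)=\int x_i\Big(1-\prod_j(1-x_jc_j)\Big)\,d\mu(\omega),$$
where $\int\cdot\,d\mu=\frac1B\sum_i\mathbb E_{a_i,b_i}\int_0^\infty\cdot\;e^{-t}dt/t$. Let $U=\sum_jw_jc_j$. From $1-\prod_j(1-w_jc_j)\ge1-e^{-U}\ge\frac12\min(U,1)$ we get
$$\int w_i\min(U,1)\,d\mu\le2F_0.\tag{5}$$

We truncate $U$ at $\Gamma=\delta^{-1/4}\ge2$. Define
$$\tilde c_j=\frac{\Gamma c_j}{\max(\Gamma,U)},\qquad \tilde U=\sum_jw_j\tilde c_j=\min(U,\Gamma),$$
$$P(x)=\prod_j(1-x_j\tilde c_j),\qquad \chi=\min\{1,(U-\Gamma+1)_+\},$$
and set
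$$F^-=\int x_i(1-P)\,d\mu,\qquad F^+=F^-+\int x_i\chi P\,d\mu,\qquad F^\sharp=\int w_i(\tilde U+\tilde U^2)P\,d\mu.$$
On $[0,1]^n$, each integrand is at most a constant times $\sum_jc_j$, which is $O(t)$ uniformly. Dominated convergence gives finiteness and continuity.

(a) Since $\tilde c\le c$, we have $F^-\le F$. For each $\omega$, either $\tilde c=c$ or $\chi=1$, so $F\le F^+$. If $\chi>0$, then $U>1$ and $P(w)\le e^{-\tilde U}\le e^{1-\Gamma}$. By (5) and $\Gamma^4e^{-\Gamma}\le(4/e)^4$,
$$F^+(w)-F^-(w)\le2e^{1-\Gamma}F_0\le26\delta F_0.$$

(b) This follows from (5) and the inequality $(v+v^2)e^{-v}\le\min(v,1)$ for $v\ge0$.

(c) Let $x\in Q$. By (4), $x_j\le1/2$ whenever $d_j>0$. For such indices, $|\partial_jP|\le2\tilde c_jP$ and $|\partial_j\partial_lP|\le4\tilde c_j\tilde c_lP$. Also $\sum_jd_j\tilde c_j\le\tilde U$ and $x_i\le2w_i$. Hence
$$I[P]\le4\tilde U^2P,\qquad I[x_iP]\le4w_i\tilde UP+8w_i\tilde U^2P.$$
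Integrating the second inequality gives $I[F^\pm](x)\le8F^\sharp(x)\le24F_0$. The first gives
$$I[F^\sharp](x)\le\int4w_i\tilde U^3(1+\tilde U)\,d\mu\le8\Gamma^4\int w_i\min(U,1)\,d\mu\le16F_0/\delta.\qquad∎$$

**Remark.** The proof shows why $B$ disappears for InfoNCE. The loss is a mixture of events of the form "some negative is confused with the anchor". Two negatives interact only when no other negative triggers the event, and this is exponentially unlikely when many negatives are confusable.

### 4.3. Preserving the Loss of the Learned Encoder

We now state the main result. It preserves several losses at once, together with any given averages over examples.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $L_1,\dots,L_m$, $m\ge1$, be InfoNCE losses, with $\kappa=24$, or general batch losses, with $\kappa=12B^2$. Let $g_1,\dots,g_n:\Theta\to\mathbb R^q$ be continuous, where $q\ge0$. For every learner $\mathcal A$ and $0<\epsilon\le1$, there is a weighted subset $w\in\mathcal W$ of size at most*
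$$C\Big(B+\frac{\kappa\,(p+m+q)}{\epsilon}\Big)$$
*such that the parameters $\theta=\mathcal A(w)$ learned on it satisfy*
$$|L_k(w;\theta)-L_k(u;\theta)|\le\epsilon\,L_k(u;\theta)\quad\text{for all }k,\tag{6}$$
$$\frac1B\sum_iw_i\,g_i(\theta)=\frac1n\sum_ig_i(\theta).\tag{7}$$

*Proof.* For InfoNCE, let $F_k=L_k$. For general batch losses, let the $F_k$ be the numerators in (2) together with $e_B$. In that case we replace $m$ by $m+1$ and $\epsilon$ by $\epsilon/3$. It then suffices in both cases to prove (6) for the polynomials $F_k$.

*Step 1: sparsify for all $\theta$ continuously.* Fix $0<\zeta\le1$. Let
$$M=3m+2(q+1),\qquad \ell=p+M+4,\qquad r=\max\{128B,\ 2^{22}\kappa\ell/\epsilon\}.$$
Start from the constant map $w=u$. Run one round for each $t\ge0$ with $s_t:=(7/8)^tn>r$. There are at most $n$ rounds. Put $\delta_t=2^{13}\kappa\ell/s_t$, so that $\sum_t\delta_t\le2^{16}\kappa\ell/r\le\epsilon/64$.

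Inductively, at the start of round $t$ the map $w:\Theta\to[0,1]^n$ is continuous, has at most $s_t$ nonzero entries, and satisfies $\sum_iw_i\le2B$ and $F_k(w)>0$. At most $8B\le s_t/16$ entries exceed $1/4$, so the choice (4) satisfies condition 1 of Lemma 4.2. Apply that lemma to the following polynomials:

- For each $F=F_k$, take $F^+/(\delta_tF_0)$, $-F^-/(\delta_tF_0)$ and $F^\sharp/F_0$, from Lemma 4.3 with $\delta=\delta_t$.
- Take $\pm n/\zeta$ times $\sum_ix_i$, and $\pm n/\zeta$ times each coordinate of $\sum_ix_ig_i(\theta)$.

The linear polynomials have no coupling. At any $x$ considered in condition 2, Lemma 4.3(b) gives $F^\sharp(x)\le3F_0$. By Lemma 4.3(c), all couplings are then at most $\kappa/\delta_t=2^{-13}s_t/\ell$. So condition 2 holds.

The new weights have at most $s_{t+1}$ nonzero entries. By Lemma 4.3(a), each $F_k$ changes by a factor within $1\pm27\delta_t$. Each linear sum changes by at most $\zeta/n$. This maintains the induction.

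Since $\sum_t27\delta_t\le\epsilon/2$, we end with a continuous map $w_\zeta:\Theta\to[0,1]^n$ with at most $r$ nonzero entries. For every $\theta$, it preserves each $F_k$ within a factor $1\pm\epsilon$ and each linear sum within $\zeta$.

*Step 2: take a fixed point.* Let $\Pi$ be the Euclidean projection onto $\mathcal W$. By Brouwer's theorem, there is $\theta_\zeta\in\Theta$ with $\theta_\zeta=\mathcal A(\Pi w_\zeta(\theta_\zeta))$. Let $\zeta\to0$ along a sequence on which $(\theta_\zeta,w_\zeta(\theta_\zeta))$ converges to some $(\theta,w)$. Then $w\in\mathcal W$, its size is at most $r$, and $\theta=\mathcal A(w)$. The estimates of Step 1 pass to the limit and give (6) and (7). ∎

Consequently, whatever training achieves on the subset transfers to the full data.

**Corollary 4.5.** *Fix reference parameters $\theta^\circ\in\Theta$, such as those learned on the full data. Let*
$$\Delta(w)=\big(J(w;\mathcal A(w))-J(w;\theta^\circ)\big)_+$$
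*be the optimization error on the subset. For $0<\epsilon\le1$, there is a weighted subset $w$ with*
$$J(u;\mathcal A(w))\le(1+\epsilon)\big(J(u;\theta^\circ)+\Delta(w)\big),$$
*of size $O(B+p/\epsilon)$ for InfoNCE and $O(pB^2/\epsilon)$ for general batch losses. In particular, subsets of these sizes achieve (3) in every convex problem.*

*Proof.* Apply Theorem 4.4 with accuracy $\epsilon/3$ to $L_1(w;\theta)=L(w;\theta)$ and $L_2(w;\theta)=L(w;\theta^\circ)$. At $\theta=\mathcal A(w)$,
$$(1-\tfrac\epsilon3)J(u;\theta)\le J(w;\theta)\le J(w;\theta^\circ)+\Delta(w)\le(1+\tfrac\epsilon3)J(u;\theta^\circ)+\Delta(w).$$
Divide by $1-\epsilon/3$. In the convex case take $\mathcal A(w)=\theta_w$ and $\theta^\circ=\theta_u$, so that $\Delta=0$. ∎

**Remark (alignment and class centers).** Corollary 4.5 uses no labels. Suppose we are also given classes $V_1,\dots,V_K$, and the encoder is bounded, continuous in $\theta$ and $d_0$-dimensional. Let $g_i(\theta)$ list $\mathbb E\|f_\theta(a_i)-f_\theta(b_i)\|^2$, the indicators $\mathbf 1[i\in V_k]$, and the vectors $\mathbf 1[i\in V_k]\,\mathbb Ef_\theta(a_i)$. Then $q=1+K(d_0+1)$. By (7), the learned encoder has *exactly* the same alignment loss and class centers on the weighted subset as on the full data. These are the two quantities that Joshi & Mirzasoleiman (2023) seek to preserve.

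**Remark (large networks).** Only the critics that training can reach matter. Changing a critic by at most $\epsilon$ changes (1) by a factor within $e^{\pm2\epsilon}$, since $\log(1+cy)\le c\log(1+y)$ for $c\ge1$. Suppose the learned critics can be approximated uniformly within $\epsilon$ by those of a learner with $p'$ parameters. Applying Theorem 4.4 to that learner gives the InfoNCE bound of Corollary 4.5 with $p'$ in place of $p$, and error $O(\epsilon)$.

**Remark (continuity).** Continuity cannot be dropped from Theorem 4.4. Take $\Theta=[1,n]$ and $g_i(\theta)=(1-|\theta-i|)_+$. A procedure that outputs the index of an omitted example violates (7) on every proper subset.

## 5. Lower Bounds

We first show that both sizes in Corollary 4.5 are optimal. We then show that they cannot be reached by scoring examples individually.

### 5.1. Coupling Forces Larger Subsets

**Theorem 5.1.** *Let $p,B\ge2$ and $0<\epsilon\le2^{-8}$.*

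*(i) There is a convex InfoNCE problem with unit-norm encoders in which every weighted subset satisfying (3) has size at least $\max\{B,\ \lfloor p/2\rfloor/(512\epsilon)\}$.*

*(ii) There is a convex problem with a general batch loss in which every such subset has size at least $\lfloor p/2\rfloor\lfloor B^2/4\rfloor/(512\epsilon)$.*

*(iii) For every even $n\ge\max(4,B)$, there is a convex InfoNCE problem with two parameters in which $\theta_u=(1,1)$, while $\theta_w$ has a zero coordinate whenever $w$ omits even one example.*

The proof is in Appendix B. The idea is as follows. An example is never its own negative, so among $s$ similar examples a fraction at least $1/s$ of the within-group comparisons is missing. With two groups, reweighting can compensate for this in one group, but not in both.

The temperature in (i) depends on the instance. Part (iii) also holds for the one-negative loss at $\tau=1$.

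### 5.2. Scoring Examples Is Not Enough

Call a selection rule *score-based* if it assigns scores to the examples and then selects $r$ of them, subject to two symmetry conditions. First, the scores are invariant under relabelings of examples and views that preserve the problem. Second, the distribution of the selected set is invariant under permutations that preserve the scores. The scores may depend on the entire dataset and model, and any weights may be assigned afterwards. Keeping the top $r$ scores with random tie-breaking is one such rule, and importance sampling without replacement is another.

**Proposition 5.2.** *For every even $n\ge B$ and $R>1$, there is a convex InfoNCE problem with $p=1$ on which every score-based rule with budget $B\le r\le n$ has $J(u;\theta_w)\ge R\min_\theta J(u;\theta)$ with probability at least $1-r^2/(2n)$.*

*Proof.* Give each example one view, and pair the examples into $n/2$ twins. For $\theta\in[0,1]$, take unit-norm representations with inner product $1-\theta$ between twins and $0$ between all other distinct examples. Let $\lambda=Be^{-1/\tau}$.

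By symmetry all scores are equal, so the selected set is uniformly random. It contains a pair of twins with probability at most $r(r-1)/(2(n-1))\le r^2/(2n)$. If it contains none, $L(w;\cdot)$ is constant and $\theta_w=0$. But $J(u;0)\ge(B/n)\log2$, while $J(u;1)\le2Be^{-1/\tau}$. Taking $\tau$ small proves the claim. ∎

On the same problem, Corollary 4.5 gives a subset of size $O(B)$ that is within a factor $2$ of optimal. The useful objects here are pairs of similar examples, and neither member of a pair is useful without the other.

## 6. Conclusion

We determined how many weighted examples contrastive learning needs in the worst case. Compared with supervised learning, the coupling in InfoNCE costs a factor $1/\epsilon$ and an additive $B$, while arbitrary coupling within a batch costs a factor $B^2/\epsilon$. The upper bounds hold for every dataset and every continuous learner, and the lower bounds hold already for convex problems. It remains open to find such subsets efficiently, and to extend the guarantees to equal weights and to stochastic gradient training.

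## A. Proof for Lemma 4.2

We need two facts about symmetric matrices. The first supplies many cheap directions, and the second chooses one of them continuously.

**Lemma A.1.** *Let $H$ be a symmetric $k\times k$ matrix with zero diagonal and $\sum_{i,j}|H_{ij}|\le W$. If $k\ge4\ell$, then $z^\top Hz\le(8\ell W/k^2)\|z\|^2$ on some subspace of dimension $\ell$.*

*Proof.* Some $k'\ge k/2$ rows have absolute sum at most $2W/k$. The corresponding principal submatrix has eigenvalues $\mu_1\le\dots\le\mu_{k'}$ in $[-2W/k,2W/k]$, and they sum to zero. Hence
$$(k'-\ell+1)\mu_\ell\le\sum_{j\ge\ell}\mu_j=-\sum_{j<\ell}\mu_j\le2\ell W/k.$$
Since $k'-\ell+1\ge k/4$, the first $\ell$ eigenvectors, extended by zeros, span the required subspace. ∎

**Lemma A.2.** *Let $S(\theta)$ be a symmetric $n\times n$ matrix, continuous in $\theta\in\Theta$, with at least $p+1$ positive eigenvalues at every point of a compact set $\Theta'\subseteq\Theta$. Then there is a continuous $v:\Theta\to\mathbb R^n$ with $\|v\|\le1$ and $v^\top Sv\ge0$ on $\Theta$, and with $\|v\|=1$ on $\Theta'$.*

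*Proof.* If $\Theta'$ is empty, take $v=0$. Otherwise the $(p+1)$-st largest eigenvalue is at least some $3\gamma>0$ on $\Theta'$. By Weierstrass approximation, there is a symmetric matrix $\tilde S$ with polynomial entries and $S-2\gamma\,\mathrm{Id}\preceq\tilde S\preceq S$ on $\Theta$. Its positive part $\tilde S_+$ is continuous and semialgebraic, and has rank at least $p+1$ on $\Theta'$. Consider the semialgebraic set
$$\{(\theta,x)\in\mathbb R^p\times\mathbb R^n:\ \operatorname{rank}\tilde S_+(\theta)\ge p+1,\ \ \tilde S_+(\theta)x=0\}.$$
The dimension of a semialgebraic set is at most that of its base plus that of its largest fiber, and projections do not increase dimension (van den Dries, 1998, Chapter 4). So this set has dimension at most $p+(n-p-1)<n$, and its projection to $\mathbb R^n$ misses some $x$.

Then $v_0=\tilde S_+x$ does not vanish on $\Theta'$, and $v_0^\top Sv_0\ge x^\top\tilde S_+^3x\ge0$ on $\Theta$. Take $v=v_0/\max\{\|v_0\|,\min_{\Theta'}\|v_0\|\}$. ∎

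*Proof of Lemma 4.2.* We suppress $\theta$ from the notation.

**Step 1: potentials.** Choose $0<\eta\le1/40$ such that, for all $\theta$ and $k$, $|G_k(x)-G_k(x')|\le1/4$ whenever $x,x'\in[0,1]^n$ and $\|x-x'\|_\infty\le4\eta$. Choose an integer $N\ge1$ with $2^{-1/(2N)}\ge1-4\eta$. Define
$$\alpha_i=\min\{1,w_i/\eta\},\qquad\beta_i=\min\{1,(w_i/\eta-1)_+\}.$$
Both vectors are continuous in $\theta$ and have sum at most $s$. Moreover, $\alpha_i=1$ if $\beta_i>0$, and $\beta_i=1$ if $w_i\ge2\eta$.

Parametrize $Q$ by $x_i(y)=w_i+d_iy_i$ for $y\in[-1,1]^n$, and let $\bar G_k(y)=G_k(x(y))-G_k(w)$. With $\rho=4\log(2M)$, put
$$\Phi=\frac1\rho\log\sum_ke^{\rho\bar G_k},\qquad\Psi=\frac1{4s}\sum_i\alpha_iy_i^2-\Phi,$$
$$D=\sum_i\beta_i(1-y_i^{2N}),\qquad E=\sum_i\beta_iy_i.$$
The concave function $D$ is a smooth count of the coordinates that have not reached $\pm1$. We have $\Psi(0)\ge-1/4$, and
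$$\Psi(y)\ge-\tfrac12\quad\Longrightarrow\quad\max_k\bar G_k(y)\le\Phi(y)\le\tfrac34.\tag{8}$$

**Step 2: many directions increase $\Psi$.** Suppose $\Psi(y)\ge-1/2$ and $D(y)\ge s/8$. Let
$$\mathcal I=\{i:\ \beta_i>0,\ \ 1-y_i^2\ge1/(16N)\}.$$
Since $1-y_i^{2N}\le N(1-y_i^2)$, the indices outside $\mathcal I$ contribute at most $s/16$ to $D$. Hence $|\mathcal I|\ge s/16\ge4\ell$.

Let $\pi_k\propto e^{\rho\bar G_k(y)}$ be the softmax weights, and let $H=\sum_k\pi_k\nabla^2\bar G_k(y)$. By multilinearity, $H$ has zero diagonal. By (8) and condition 2, its entries have absolute sum at most $2^{-13}s/\ell$. Lemma A.1 gives an $\ell$-dimensional space of vectors supported on $\mathcal I$ on which $z^\top Hz\le\|z\|^2/(4s)$.

Require in addition that $z$ be orthogonal to the $M+3$ gradients of $\bar G_1,\dots,\bar G_M,\Psi,D,E$. A subspace of dimension at least $p+1$ remains. On it $z^\top\nabla^2\Phi\,z=z^\top Hz$, so
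$$z^\top\nabla^2\Psi\,z\ge\frac{\|z\|^2}{2s}-\frac{\|z\|^2}{4s}=\frac{\|z\|^2}{4s}.\tag{9}$$

**Step 3: a continuous walk.** By compactness, there is $K\ge1$ such that, uniformly on $\Theta\times[-1,1]^n$, we have $|\Psi|\le K$ and $\|\nabla^2\Psi\|\le K$, and the second-order Taylor remainder of $\Psi$ for a displacement $z$ is at most $K\|z\|^3$. Set
$$c=\frac1{8s(16N)^2},\qquad h=\frac c{4K},\qquad t_*=\Big\lceil\frac{4(K+1)}{ch^2}\Big\rceil,\qquad\Lambda=16Kt_*^2.$$
We construct continuous maps $y^t:\Theta\to[-1,1]^n$ for $0\le t\le t_*$, with $y^0=0$ and $\Psi(y^t)\ge-1/4-t/(4t_*)$.

Given $y=y^t$, let $\Theta_t=\{\theta:D(y^t)\ge s/8\}$, which is compact. Put $R=\operatorname{diag}(1-y_i^2)$ and
$$P=\nabla\Psi\nabla\Psi^\top+\nabla D\nabla D^\top+\nabla E\nabla E^\top,\qquad S=R(\nabla^2\Psi-\Lambda P)R-c\,\mathrm{Id}.$$
Let $\theta\in\Theta_t$. Each nonzero $z$ in the subspace of Step 2 equals $Rv$ for a vector $v$ supported on $\mathcal I$, with $\|v\|\le16N\|z\|$. By (9), $v^\top Sv\ge\|z\|^2/(8s)>0$. So $S$ has at least $p+1$ positive eigenvalues on $\Theta_t$.

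Take $v$ from Lemma A.2, and set $z=Rv$ and $y^{t+1}=y^t+hz$. This point lies in the cube, because $h\le1/2$ implies $|y_i|+h(1-y_i^2)\le1$. For every $\theta$, the inequality $v^\top Sv\ge0$ gives
$$c\|v\|^2+\Lambda z^\top Pz\le z^\top\nabla^2\Psi\,z\le K.$$
Thus the derivatives of $\Psi$, $D$ and $E$ along $z$ are at most $1/(4t_*)$ in absolute value. Taylor's formula, concavity of $D$ and linearity of $E$ now give
$$\Psi(y^{t+1})\ge\Psi(y^t)-\frac1{4t_*}+\frac{ch^2}4\|v\|^2,$$
$$D(y^{t+1})\le D(y^t)+\frac1{4t_*},\qquad|E(y^{t+1})-E(y^t)|\le\frac1{4t_*}.$$
This completes the induction.

If some $\theta$ belonged to $\Theta_t$ for all $t<t_*$, we would get $\Psi(y^{t_*})\ge-1/2+K+1>K$, which is impossible. So for every $\theta$, $D$ is below $s/8$ at some time, and it increases by at most $1/4$ afterwards. The final point $y=y^{t_*}$ therefore satisfies, for every $\theta$,
$$\max_k\bar G_k(y)\le\tfrac34,\qquad D(y)\le\tfrac s8+\tfrac14,\qquad|E(y)|\le\tfrac14.$$

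**Step 4: removing examples.** Set $w'_i=(x_i(y)-4\eta)_+$. This is continuous in $\theta$, and $G_k(w')\le G_k(w)+1$ by the choice of $\eta$.

If $w'_i>0$, then $w_i>2\eta$, so $\beta_i=1$. If $d_i=w_i$ and $y_i\le-2^{-1/(2N)}$, then $x_i(y)\le4\eta$, so $w_i'=0$. Every surviving index is therefore of one of three types:

- $d_i\ne w_i$. There are at most $s/16$ of these.
- $y_i^{2N}<1/2$. There are at most $2D(y)\le s/4+1/2$ of these.
- $y_i\ge2^{-1/(2N)}\ge0.9$. There are at most $(s+1/4)/1.9$ of these, since $\sum_i\beta_i(1+y_i)\le s+1/4$.

The total is at most $0.84s+1\le7s/8$. ∎

## B. Proof for Theorem 5.1

Let $g=\lfloor p/2\rfloor$ and $\Theta=[0,1]^p$. The dataset has $g$ blocks, each made of two groups of $N$ examples, so $n=2gN$. Each block has its own two parameters, which we write as $\theta_1,\theta_2$. If $p$ is odd, the unused parameter is zero at every minimizer. Fix $0<\rho<1$, to be chosen below.

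**The InfoNCE instance.** For distinct examples $i,j$ in the same block, let
$$h_{ij}(\theta)=\begin{cases}2-\theta_k&\text{if both are in group }k\in\{1,2\},\\ 1+\rho(\theta_1+\theta_2)/2&\text{if they are in different groups.}\end{cases}$$
Then $1\le h_{ij}\le2$. Each example has its own *rare* view, of probability $\gamma$, and its own *common* view, of probability $1-\gamma$. For a scale $M\ge2$, define a symmetric critic with the following values:

- $Mh_{ij}(\theta)$ between the rare views of distinct examples in the same block.
- $0$ between the rare and common views of one example.
- $-M$ between all other distinct views.
- $1/\tau:=4nM$ between a view and itself.

The $2n\times2n$ matrix $\tau\phi_\theta$ has unit diagonal and is diagonally dominant, so it is the Gram matrix of a unit-norm encoder. The critic is affine in $\theta$, so $L(w;\cdot)$ is convex.

Differentiating (1) gives
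$$\nabla_\theta L(w;\theta)=c_0\sum_{i\ne j}w_iw_j\,\sigma_{ij}\nabla h_{ij},\qquad c_0=M\gamma^2/B,$$
where the sum is over ordered pairs within blocks. Here $\sigma_{ij}$ is the expected softmax weight of $b_j$ for the anchor $a_i$, given that $i,j\in T$ and that $a_i,b_j$ are rare. With probability at least $1-n\gamma$, all views $b_l$ with $l\ne j$ are common, and then this weight is at least $1-ne^{-M}$. So $1-\xi\le\sigma_{ij}\le1$ for all $w$ and $\theta$, where $\xi=n\gamma+ne^{-M}$. By choosing $\gamma$ and then $M$, we can make $\xi$ arbitrarily small while ensuring $n^2e^{-M}\le\gamma^2$.

Within a block, let $W_k$ be the total weight of group $k$. Let $X_k=\sum_{i\ne j}w_iw_j$, summed over that group, and let $Z=W_1W_2$. Throughout $\Theta$,
$$c_0\big(\rho(1-\xi)Z-X_k\big)\le\frac{\partial L}{\partial\theta_k}\le c_0\big(\rho Z-(1-\xi)X_k\big).\tag{10}$$
If $X_k\le\rho(1-\xi)Z$, then $J(w;\cdot)$ is strictly increasing in $\theta_k$, so this coordinate of $\theta_w$ is zero. By Cauchy–Schwarz, a group with at most $s$ selected examples has
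$$X_k\le(1-1/s)W_k^2.\tag{11}$$

**Part (i).** Every $w\in\mathcal W$ has size at least $B$. For the other bound, take
$$\delta=128\epsilon\le\tfrac12,\qquad\rho=1-\delta,\qquad N\ge\max(B,4/\delta),\qquad\xi\le\delta/4.$$
On the full data, $X_k=(1-1/N)Z$. Let $c_1$ be the value of $c_0Z$ at $w=u$, and set $\lambda=\delta c_1/8$. By (10), for every used parameter,
$$\frac{\partial J(u;\theta)}{\partial\theta_k}\le-\frac{\delta c_1}2+2\lambda=-\frac{\delta c_1}4.\tag{12}$$
So every used coordinate of $\theta_u$ equals $1$. Since $\phi_\theta(a_i,b_i)\ge0$ and $y\mapsto\log(1+y)$ is subadditive,
$$L(u;\theta)\le\frac B{n^2}\big(4gN^2\gamma^2(2M+1)+n^2e^{-M}\big)\le11gc_1.$$
Hence $J(u;\theta_u)\le12gc_1$.

Now suppose $w$ has size at most $g/(4\delta)=g/(512\epsilon)$. At least $g/2$ blocks contain at most $1/(2\delta)$ selected examples. In each of them, (11) gives
$$\min(X_1,X_2)\le(1-2\delta)\min(W_1,W_2)^2\le\rho(1-\xi)Z.$$
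So at least $g/2$ used coordinates of $\theta_w$ are zero. By (12),
$$J(u;\theta_w)-J(u;\theta_u)\ge\frac{g\delta c_1}8\ge\frac\delta{96}J(u;\theta_u)>\epsilon J(u;\theta_u).\tag{13}$$

**Part (iii).** Take $g=1$ and $N=n/2$. Choose $\rho$, and then $\xi$ small enough, so that
$$\sqrt{(1-\tfrac1N)(1-\tfrac1{N-1})}\le\rho(1-\xi),\qquad\rho<(1-\xi)(1-\tfrac1N).$$
By (10) and the second inequality, $\theta_u=(1,1)$ for small $\lambda>0$. If $w$ omits an example, then (11) and the first inequality give $\min(X_1,X_2)\le\sqrt{X_1X_2}\le\rho(1-\xi)Z$. So a coordinate of $\theta_w$ is zero.

For the one-negative loss at $\tau=1$, use one view per example, with inner products $\beta h_{ij}$ for a small $\beta\le1/(2n)$. On $1\le h\le2$, the derivative of $h\mapsto\log(1+e^{\beta h-1})$ is then constant up to a factor in $[1-\xi,1]$. Thus (10) holds with $c_0$ replaced by a positive number depending on $w$, and the same argument applies.

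**Part (ii).** Keep $\delta=128\epsilon$ and $\rho=1-\delta$. Let $B_1=\lceil B/2\rceil$ and $B_2=\lfloor B/2\rfloor$. Write $e^{(k)}_j$ for the $j$-th elementary symmetric polynomial in the weights of group $k$. In each block, redefine
$$X_k=e_B^{(k)},\qquad Z=\frac{e^{(1)}_{B_1}e^{(2)}_{B_2}+e^{(1)}_{B_2}e^{(2)}_{B_1}}{2\binom B{B_1}}.$$
Let the numerator of (2) be the sum over blocks of
$$(2-\theta_1)X_1+(2-\theta_2)X_2+\rho(\theta_1+\theta_2)Z.$$
Its coefficients are nonnegative and affine in $\theta$, and $\partial L/\partial\theta_k=(\rho Z-X_k)/e_B(w)$.

For $s\ge B$, define
$$\varrho_s=\frac{\binom sB\binom B{B_1}}{\binom s{B_1}\binom s{B_2}}=\prod_{j=0}^{B_2-1}\Big(1-\frac{B_1}{s-j}\Big)\le e^{-B_1B_2/s}.$$
On the full data, $X_k=\varrho_NZ$. Choose $N$ with $\varrho_N\ge1-\delta/2$. Let $c_1$ be the value of $Z/e_B(w)$ at $w=u$, and set $\lambda=\delta c_1/8$. Then (12) holds again. Since $L(u;\theta)\le4gc_1$, we also have $J(u;\theta_u)\le12gc_1$.

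Maclaurin's inequality states that, for $s$ nonnegative variables, $(e_j/\binom sj)^{1/j}$ is nonincreasing in $j$. In a block with $s\ge B$ selected examples, pad each group with zeros to $s$ variables. We obtain
$$X_k\le\varrho_s\,e^{(k)}_{B_1}e^{(k)}_{B_2}\Big/\binom B{B_1}.$$
By the AM–GM inequality, $\min(X_1,X_2)\le\sqrt{X_1X_2}\le\varrho_sZ$. If $s\le B_1B_2/(2\delta)$, this is at most $e^{-2\delta}Z\le\rho Z$. If the block has fewer than $B$ selected examples, then $X_1=X_2=0$. In either case, one of the block's coordinates of $\theta_w$ is zero.

Hence any subset of size at most $gB_1B_2/(4\delta)=g\lfloor B^2/4\rfloor/(512\epsilon)$ has at least $g/2$ used coordinates equal to zero, and (13) applies. ∎
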